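# How Far α-Fairness Is from Max-Min Fairness: A Tight Threshold and the Limits of Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min fairness is the limit of $\alpha$-fairness as $\alpha\to\infty$, and it is often approximated by maximizing a single concave objective. We determine what this approximation requires in the worst case. On routing networks with $n$ agents and weight ratio $R$, the value of $\alpha$ from which every rate is within $1\pm\varepsilon$ of its max-min value is $\Theta(\varphi^n\ln(2R)/\varepsilon)$, for $n\ge15$ and $\varepsilon\le 1/30$, where $\varphi$ is the golden ratio. *This refutes the logarithmic bound stated by Marašević, Stein, and Zussman.* We then show that *every concave nondecreasing objective that does not depend on the capacities meets the same obstacle*. Proportional fairness gives each agent a $1/n$ fraction of its max-min rate. To guarantee a $500/n$ fraction, an objective must have exponentially unbalanced gradients and exponential curvature. If it is separable, its marginal utilities must span a doubly exponential range. The bases of these exponentials are optimal for approximation factors between $2$ and $o(n)$. We also show that an $\alpha$-fair rate can oscillate exponentially many times before it converges, and that estimating a max-min rate within a factor $n^{1-\gamma}$ is P-hard for every fixed $\gamma\in(0,1)$.

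## 1 Introduction

Two notions of fairness dominate resource allocation under packing constraints $Ax\le b$, $x\ge0$. The *max-min fair* allocation $z$ is the one in which no rate can be raised without lowering a rate that is no larger [3]. The *weighted $\alpha$-fair* allocation $x(\alpha)$ maximizes $\sum_j w_jx_j^{1-\alpha}/(1-\alpha)$, or $\sum_jw_j\ln x_j$ when $\alpha=1$. Mo and Walrand [13] connected the two by proving that $x(\alpha)\to z$ as $\alpha\to\infty$.

This connection is useful because a single concave objective can be optimized with link prices, gradient methods, and fast distributed algorithms. Its value depends on how large $\alpha$ has to be. Marašević, Stein, and Zussman [12] gave the first poly-logarithmic distributed algorithm for $\alpha$-fair packing, and they also took up this question. The last lemma of their Section 4.4 states that
$$\alpha\ge\varepsilon^{-1}\ln(RnA_{\max})\quad\Longrightarrow\quad(1-\varepsilon)z\le x(\alpha)\le(1+\varepsilon)z. \tag{1}$$
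Here $R=\max_{j,l}w_j/w_l$, and $A_{\max}$ is the largest entry of the normalized constraint matrix. They present (1) as a convex relaxation of max-min fairness with gap $1\pm\varepsilon$.

**Our Results.** We show that (1) is false and find the correct threshold up to a constant factor. We then prove that changing the objective does not remove the exponential cost. A *routing network* is an instance with a 0-1 matrix $A$ and arbitrary positive capacities $b$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.1 (Main Result).**

1. *Let $n\ge15$ and $0<\varepsilon\le1/30$. The threshold beyond which $(1-\varepsilon)z\le x(\alpha)\le(1+\varepsilon)z$ holds on all routing networks with $n$ agents and weight ratio at most $R$ is $\alpha=\Theta(\varphi^n\ln(2R)/\varepsilon)$.*
2. *For every $n$ there is a routing matrix with $O(n^4)$ links that has the following property. Let $1\le K\le n/500$. Let $F$ be a concave nondecreasing function whose maximizers satisfy $x\ge z/K$ for every choice of capacities. Then, within the box $[1/2,3]^n$:*
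   - *two entries of some supergradient of $F$ differ by a factor of at least $2^{\,n-O(K+\log n)}$;*
   - *some entry of the supergradient more than doubles over a distance of $\varphi^{-n+O(K)}$;*
   - *if $F=\sum_jU_j(x_j)$, then $U_j'(1/2)>2^{\varphi^{n-O(K)}}U_j'(1)$ for some $j$.*

   *For $2\le K=o(n)$, the base $2$ in the first bound and the base $\varphi$ in the other two are optimal.*

Unweighted proportional fairness achieves $K=n$, since its optimality condition gives $\sum_jz_j/x_j\le n$. Among capacity-independent objectives of subexponential curvature, *the logarithm is therefore already the best worst-case approximation of max-min fairness, up to a constant factor.*

We also prove the following.

- If the nonzero entries in each row are within a factor $a$ of each other, the threshold grows with base $(a+\sqrt{a^2+4})/2$ in place of $\varphi$ (Theorems 4.1 and 4.2).
- There are unweighted networks in which, at some $\alpha=2^{\Theta(n)}$, 99% of the agents receive an $O(1/n)$ fraction of their max-min rates. The total throughput is then also an $O(1/n)$ fraction of the max-min throughput (Theorem 4.2).
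- The worst-case effect of deleting an agent of rate $d$ on another max-min rate in a routing network is $\Theta(\varphi^nd)$ (Proposition 4.8). This closes the gap between the bounds $\Omega(2^{n/2}d)$ and $O(2^nd)$ of Afek, Mansour, and Ostfeld [1].
- An $\alpha$-fair rate can alternate $2^{\Omega(n)}$ times between its max-min value and half of that value. Estimating a max-min rate is P-hard, and estimating the threshold of a given network is NP-hard (Corollary 4.10).

**Errors and the Golden Ratio.** Order the agents by the smaller of their two rates. An agent can gain relative to $z$ only what earlier agents lose. Up to a small correction, it can lose only what earlier agents gain. Total gains and losses therefore grow at most like Fibonacci numbers, and a chain of links attains this growth.

**Planting an Optimum.** For a general objective we cannot compute the maximizer of a given network. We instead fix a point and a supergradient, and then choose capacities that make the point optimal. If the supergradient gives some agent too little priority over slightly richer agents, a chain magnifies the resulting error. The chain itself needs such priorities among its own members. We obtain those by the same argument, working from the end of the chain to its start.

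| Work | Value of $\alpha$ for a $1\pm\varepsilon$ approximation | Status |
|---|---|---|
| [13] | finite for each instance | no rate given |
| [12] | $\varepsilon^{-1}\ln(RnA_{\max})$ | refuted by Theorem 4.2 |
| This work | $\Theta(\varepsilon^{-1}\varphi^n\ln(2R))$ | matching bounds |

*Table 1: Convergence of $\alpha$-fair to max-min fair allocations on routing networks.*

**Relationship to Previous Work.** The convergence theorems for the algorithm of [12] do not use (1), and our results do not affect them. The argument given for (1) shows that it does not pay to raise a rate at the expense of smaller ones. It overlooks that the smaller rates may already have been lowered for another reason, in which case the gain is free.

Faster algorithms for $\alpha$-fair packing appear in [7] and, for $\alpha=1$, in [5]. The former refers to [12] for the passage to max-min fairness. In traffic engineering, GATE [4] approaches max-min fairness by increasing $\alpha$, and Namyar et al. [14] use a piecewise linear separable objective on geometric bins. Theorem 4.3 bounds what any fixed objective of these types can guarantee in the worst case.

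The closest earlier work is [1]. It showed that max-min rates can be exponentially sensitive to small changes, and that approximate flow control can end far from them. The idea of amplifying an error through successive bottlenecks comes from there. We add the exact growth rate, the tight analysis of $\alpha$-fairness, and the lower bounds for arbitrary concave objectives.

In approximation theory, best $\ell_p$ approximations from a subspace converge to a lexicographic limit [6] at rate $O(1/p)$, with a constant that depends on the instance [8]. Ordered weighted sums with well separated weights are a known representation of lexicographic objectives [15, 18]. We use them, with explicit weights, to show that one of our bounds is tight. Tang, Wang, and Low [16] showed that throughput need not be monotone in $\alpha$. Iterating the tent map is a standard way to produce oscillations with a small circuit; see, e.g., [17].

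**Organization of the Paper.** Section 2 fixes notation. Section 3 gives the construction behind the lower bounds. Section 4 states and proves the main theorems and then turns to the structural results. Section 5 concludes.

## 2 Preliminaries

**Packing Instances.** An instance consists of a nonnegative $m\times n$ matrix $A$ without zero rows or columns and a positive vector $b$. Rows are *links* and columns are *agents*. Agent $j$ *uses* link $i$ if $A_{ij}>0$. A vector $x\ge0$ is *feasible* if $Ax\le b$, and link $i$ is *tight* at $x$ if $(Ax)_i=b_i$.

The instance has *spread* at most $a\ge1$ if $A_{il}\le aA_{ij}$ whenever $A_{ij}>0$. Routing networks have spread $1$. Put
$$\rho=\frac{a+\sqrt{a^2+4}}2,\qquad\text{so that}\qquad \rho^2=a\rho+1,\quad a\le\rho\le\varphi a,\quad\rho\ge\varphi .$$
After a common scaling of the rates, the parameter $A_{\max}$ of [12] is the ratio of the largest to the smallest nonzero $A_{ij}/b_i$. In particular, the spread is at most $A_{\max}$.

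**KKT Conditions.** A vector $c$ is *supported* at a feasible $x$ if $c=A^{\mathsf T}y$ for some *prices* $y\ge0$ that vanish on all links not tight at $x$. We say that agent $j$ *pays* $A_{ij}y_i$ on link $i$. The KKT conditions take the following form.

**Fact 2.1.** *A positive feasible vector $x$ maximizes a concave function $F:(0,\infty)^n\to\mathbb R$ over the positive feasible vectors if and only if some supergradient of $F$ at $x$ is supported at $x$.*

For $\alpha>0$, the $\alpha$-fair allocation is unique and positive. The gradient of its objective is $c_j=w_jx_j^{-\alpha}$.

**Bottlenecks.** A *bottleneck* of agent $j$ at $x$ is a tight link that $j$ uses and on which no agent has a larger rate than $j$.

**Fact 2.2** (see [3]). *The max-min fair allocation exists, is unique, and is positive. A feasible vector is max-min fair if and only if every agent has a bottleneck at it.*

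The usual proof covers general $A$. Progressive filling produces a positive vector with bottlenecks. At any such vector, raising $x_j$ forces a decrease on the bottleneck of $j$. We need a quantitative form of the last observation.

**Lemma 2.3.** *Let $x$ be feasible and $e=x-z$. If $e_k>0$, then*
$$e_k\le a\sum_{l:\ e_l<0,\ z_l\le z_k}|e_l|.$$

*Proof.* Let $i$ be a bottleneck of $k$ at $z$. Then $\sum_lA_{il}e_l\le0$, and every user $l$ of $i$ has $z_l\le z_k$. Drop the positive terms other than that of $k$, and divide by $A_{ik}$. ∎

**Convex Relaxations.** An objective that is allowed to depend on the capacities can simply encode $z$. We therefore let it depend on everything except the capacities.

**Definition 2.4.** A *$K$-relaxation* for a matrix $A$ is a concave nondecreasing function $F:(0,\infty)^n\to\mathbb R$ such that, for every $b>0$, every maximizer of $F$ subject to $Ax\le b$ satisfies $x\ge z/K$.

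We do not require $F$ to be smooth, symmetric, separable, or efficiently computable.

## 3 Construction

The construction starts from a positive vector $x$ and a nonnegative vector $c$. It builds links that support $c$ at $x$ and move the max-min allocation away from $x$.

To *cap* an agent at $t$ means to give it a private link of capacity $t$. To *pin* a linear form in the rates $X$ means to add a link with that load, whose capacity is the value of the form at $X=x$.

> **Input:** numbers $a\ge1$ and $d>0$, a *source* $v_0$, a nonempty set $S$ of *partners*, and a *chain* $v_1,\dots,v_L$ with $L\ge0$. All these agents are distinct.
>
> 1. Cap $v_0$ at $x_{v_0}+d$.
> 2. For each $l\in S$, pin $aX_{v_0}+X_l$ and cap $l$ at $x_l$.
> 3. For $r=1,\dots,L$, pin $X_{v_r}+a\sum_{0\le s<r,\ r-s\text{ odd}}X_{v_s}$. Call this link $E_r$.
> 4. For each odd $r$, cap $v_r$ at $x_{v_r}$.

*Figure 1: The planted network. It has spread at most $a$, and it is a routing network when $a=1$.*

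Define $d_0=d$ and $d_r=a\sum_{0\le s<r,\ r-s\text{ odd}}d_s$. Then $d_1=ad$, $d_2=a^2d$, and $d_r=ad_{r-1}+d_{r-2}$ for $r\ge3$. Since $\rho^2=a\rho+1$, induction gives
$$a^2\rho^{r-2}d\ \le\ d_r\ \le\ a\rho^{r-1}d\qquad(r\ge1). \tag{2}$$
Set
$$z_{v_r}=x_{v_r}+(-1)^rd_r\quad(0\le r\le L),\qquad z_l=x_l-ad\quad(l\in S). \tag{3}$$

**Lemma 3.1.** *Suppose that*

- (P1) *$c_{v_0}\le a\sum_{l\in S}c_l$, and $x_l\ge x_{v_0}+(1+a)d$ for all $l\in S$;*
- (P2) *$c_{v_r}\ge a\sum_{s>r,\ s\text{ even}}c_{v_s}$ for all odd $r$;*
- (P3) *$z_{v_0}\le z_{v_1}\le\dots\le z_{v_L}$.*

*Then, in the planted network, $x$ is feasible, $c$ is supported at $x$, and (3) is the max-min fair allocation.*

*Proof.* The vector $x$ satisfies the cap of $v_0$, and all other links are tight at $x$. By (P1), there is $\lambda\in[0,1]$ with $c_{v_0}=\lambda a\sum_{l\in S}c_l$. Assign prices as follows.

- For $l\in S$, the link shared with $v_0$ has price $\lambda c_l$, and the cap of $l$ has price $(1-\lambda)c_l$.
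- For even $r\ge2$, the link $E_r$ has price $c_{v_r}$.
- For odd $r$, the cap of $v_r$ has price $c_{v_r}-a\sum_{s>r,\ s\text{ even}}c_{v_s}$. This is nonnegative by (P2).
- All other links have price zero.

Every agent then pays exactly its entry of $c$.

Now consider (3). It is positive by (P1) and (P3), it satisfies all caps, and it leaves every pinned link tight. The cap of $v_0$ is a bottleneck of $v_0$. By (P1), the link shared with $v_0$ is a bottleneck of each partner. By (P3), $E_r$ is a bottleneck of $v_r$. Fact 2.2 completes the proof. ∎

Below we attach further agents to this network. The original agents will pay nothing on the new links, and both $x$ and $z$ will satisfy these links. It will then suffice to check the payments and bottlenecks of the new agents.

## 4 Convergence Analysis

We first state the three theorems that make up Theorem 1.1 and prove a lemma on the growth of errors. The proofs of the theorems follow in Sections 4.1–4.3.

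**Main Results.**

**Theorem 4.1 (Upper bound).** *Consider an instance with $n$ agents, spread at most $a$, and weight ratio at most $R$. For $\alpha\ge3(1+\ln R)$ and every agent $j$,*
$$|x_j(\alpha)-z_j|\ \le\ \frac{8\rho^n(1+\ln R)}{\alpha}\,\min\{x_j(\alpha),z_j\}.$$

**Theorem 4.2 (Lower bound).**

1. *Let $n\ge15$, $a,R\ge1$, and $0<\varepsilon\le1/30$. There is an instance with $n$ agents, spread at most $a$, weight ratio $R$, and $A_{\max}\le8a^2n$, in which some agent has $|x_j(\alpha)-z_j|>\varepsilon z_j$ at*
$$\alpha=\frac{\rho^{\,n-4}\ln(2aR)}{30\varepsilon}.$$
*For $a=1$, the instance is a routing network.*
2. *Fix $\gamma\in(0,1)$. For all large $n$, there are an unweighted routing network with $n$ agents and an $\alpha=2^{\Theta(n)}$ such that every entry of $x(\alpha)$ is at most $20$, while at least $(1-\gamma)n$ entries of $z$ are $\Omega(n)$.*

Part 2 shows that the approximation also fails if one compares the sorted allocations, as in [10].

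For the third theorem, let $A^{(n)}$ be the routing matrix with one link for each nonempty subset of $\{1,\dots,n\}$ of the following form: an arithmetic progression of difference $1$ or $2$, possibly empty, together with at most two further elements. It has $O(n^4)$ links.

**Theorem 4.3 (All relaxations).** *Let $1\le K\le n/500$, and let $F$ be a $K$-relaxation for $A^{(n)}$. Put $N=\lceil210K\rceil$ and $\delta=\varphi^{-(n-N-4)}$.*

1. *There is a point of $[1/2,3]^n$ at which every supergradient $c$ has entries with $c_j>2^{\,n-N-3-\lceil\log_\varphi 2n\rceil}c_l$.*
2. *There are $x,x'\in[1/2,3]^n$ with $\|x-x'\|_\infty\le\delta$, supergradients $c,c'$ at these points, and an agent $j$ with $c_j>2c'_j$.*
3. *If $F=\sum_jU_j(x_j)$, then $U_j'(1/2)>2^{\lfloor1/(2\delta)\rfloor}U_j'(1)$ for some $j$, where $U_j'$ is the right derivative. If the $U_j$ are piecewise linear, they have at least $\lfloor1/(2\delta)\rfloor$ breakpoints in total.*

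**Growth of Errors.**

**Lemma 4.4.** *Let $e_1,\dots,e_r$ be nonzero real numbers, and let $\eta_0\ge0$. Suppose that*
$$e_k\le a\sum_{l<k,\ e_l<0}|e_l|\quad\text{if }e_k>0,\qquad |e_k|\le a\Big(\eta_0+\sum_{l<k,\ e_l>0}e_l\Big)\quad\text{if }e_k<0 .$$
*Then $|e_k|\le\rho^r\eta_0$ for all $k$.*

*Proof.* Read the numbers in order. Let $P$ be $\eta_0$ plus the sum of the positive numbers read so far. Let $Q$ be the sum of the absolute values of the negative ones. Consider the potential
$$\Psi=\max\{P+Q/\rho,\ Q+P/\rho\},$$
which starts at $\eta_0$. A negative number replaces $Q$ by some $Q'\le Q+aP$. Since $a+1/\rho=\rho$, we have $Q'+P/\rho\le Q+\rho P\le\rho\Psi$. Moreover,
$$P+Q'/\rho\le(1+a/\rho)P+Q/\rho\le\rho\Psi,$$
because $1+a/\rho\le\rho$ is equivalent to $(a-1)(\rho-1)\ge0$. The case of a positive number is symmetric. At the end, $|e_k|\le\max\{P,Q\}\le\Psi\le\rho^r\eta_0$. ∎

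### 4.1 Proof of Theorem 4.1

We bound each loss by a weighted sum of gains. We then set aside a few small gains, so that the remaining errors satisfy Lemma 4.4.

Write $x=x(\alpha)$, $e=x-z$, $c_l=w_lx_l^{-\alpha}$, and $\mu_l=\min\{x_l,z_l\}$. Let $y$ be prices that support $c$ at $x$. Fix an agent $j$ with $e_j\ne0$, and put
$$t=\mu_j,\qquad\Lambda=1+\ln R,\qquad\eta=3\Lambda t/\alpha .$$

**Losses.** Let $e_k<0$. A link $i$ with $y_i>0$ is tight at $x$, so $\sum_lA_{il}e_l\ge0$. Hence $A_{ik}|e_k|\le\sum_{l:e_l>0}A_{il}e_l$. Multiply by $y_i$ and sum over the links that $k$ uses. The left side becomes $c_k|e_k|$. On the right, the coefficient of $e_l$ is at most $c_l$ and also at most $ac_k$. Therefore
$$|e_k|\le\sum_{l:\,e_l>0}e_l\min\{a,\ c_l/c_k\}. \tag{4}$$

**Small gains.** List the positive entries of $e$ as $u_1\eta\le u_2\eta\le\cdots$. Let $s$ be the largest index with $u_s\le s$, or $s=0$ if there is none. Let $S$ be the set of the first $s$ agents in the list. Their errors sum to at most $s^2\eta$, and $u_r>r$ for every $r>s$.

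For $u\ge1$, Bernoulli's inequality and $\alpha\ge3\Lambda$ give
$$(1+u\eta/t)^\alpha=(1+3\Lambda u/\alpha)^\alpha\ge(1+u)^{3\Lambda}\ge R(1+u)^3 .$$
Consequently,
$$\sum_{l\notin S:\ e_l>0}Re_l\,(1+e_l/t)^{-\alpha}\le\eta\sum_{r>s}\frac{u_r}{(1+u_r)^3}\le\eta\sum_{r\ge1}\frac1{(1+r)^2}<\eta . \tag{5}$$

**The remaining errors.** Let $T$ consist of the agents $k\notin S$ with $e_k\ne0$ and $\mu_k\le t$, ordered by increasing $\mu_k$.

Suppose that $k\in T$ and $e_k>0$. Each agent $l$ in the sum of Lemma 2.3 has $\mu_l=x_l<z_l\le z_k=\mu_k$. It is therefore an earlier member of $T$.

Suppose that $k\in T$ and $e_k<0$. Consider an agent $l\notin S$ with $e_l>0$. If $z_l<x_k$, then $l$ is an earlier member of $T$. Otherwise $x_l\ge x_k+e_l$. As $x_k\le t$, this gives $c_l/c_k\le R(1+e_l/t)^{-\alpha}$. By (4) and (5),
$$|e_k|\le a\Big((s^2+1)\eta+\sum_{l\in T\text{ before }k,\ e_l>0}e_l\Big).$$

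Lemma 4.4 thus applies to $T$, with $\eta_0=(s^2+1)\eta$ and $|T|\le n-s$. If $j\in T$, it gives
$$|e_j|\le(s^2+1)\rho^{\,n-s}\eta .$$
If $j\in S$, the same bound holds because $e_j\le s\eta$. Finally, $(s^2+1)\varphi^{-s}<2.5$ for all integers $s\ge0$, the maximum being at $s=4$. Hence $|e_j|\le7.5\,\rho^n\Lambda t/\alpha$. ∎

### 4.2 Proof of Theorem 4.2

**Proof of 1.** Put $L=n-3\ge12$, $\delta=30\varepsilon\rho^{1-L}$, and $d=\delta/(1+a)$. The stated value of $\alpha$ equals $\ln(2aR)/\delta$. Use the planted network with the following rates $x$ and weights:

- the source has rate $1$ and weight $1$;
- there are two partners, each with rate $1+\delta$ and weight $R$;
- the chain member $v_r$ has rate $2+r/L+5\delta\rho^{r-1}\le8$ and weight $1$.

Let $c_j=w_jx_j^{-\alpha}$. We check the hypotheses of Lemma 3.1.

Condition (P1) holds because $(1+\delta)^\alpha\le\exp(\alpha\delta)=2aR$.

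For (P2), consecutive chain rates have ratio at least $1+1/(8L)\ge\exp(1/(9L))$. Also $\alpha\ge\varphi^{L-1}\ln(2a)\ge9L\ln(2a)$. Thus $c_{v_{r+1}}\le c_{v_r}/(2a)$ for $r\ge1$, and so
$$a\sum_{s>r}c_{v_s}\le \frac{a}{2a-1}\,c_{v_r}\le c_{v_r}.$$

For (P3), inequality (2) gives $d_r\le\delta\rho^{r-1}$ for $r\ge1$. Since $\rho\ge3/2$,
$$x_{v_{r+1}}-x_{v_r}\ge5(\rho-1)\delta\rho^{r-1}\ge(1+\rho)\delta\rho^{r-1}\ge d_r+d_{r+1}.$$
In addition, $z_{v_0}=1+d\le2\le z_{v_1}$.

By Lemma 3.1 and Fact 2.1, $x=x(\alpha)$ and $z$ is given by (3). The last chain member has $z_{v_L}\le9$. By (2), its error is
$$d_L\ge\frac a{1+a}\cdot\frac a\rho\cdot30\varepsilon\ge\frac{15\varepsilon}{\varphi}>9\varepsilon .$$
All nonzero coefficients lie in $[1,a]$ and all capacities lie in $[1,8an]$. Hence $A_{\max}\le8a^2n$.

**Proof of 2.** Take the network of part 1 with $a=R=1$, $\varepsilon=1/30$, and an even $L$ with $\gamma n/4\le L+3\le\gamma n/2$. Then $\alpha=\varphi^{L-1}\ln2$, $x_{v_L}=8$, and $z_{v_L}=8+d_L$, where $0.3\le d_L\le1$.

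Add $N=\lfloor\gamma n/2\rfloor$ *relays* of rate $10$. Cap each relay at $10$, and pin the sum of its rate and the rate of $v_L$. The remaining $M\ge(1-\gamma)n$ agents are *outputs* of rate $20$. For each output, pin the sum of its rate and the rates of all relays.

Price each output link at $20^{-\alpha}$ and each relay cap at $10^{-\alpha}-M20^{-\alpha}$. The latter is nonnegative for large $n$. Price the other new links at zero. This supports the gradient, so the extended vector $x$ is $\alpha$-fair.

Extend $z$ by giving each relay $10-d_L$ and each output $20+Nd_L$. This vector is feasible. A relay's link with $v_L$ is its bottleneck, because $10-d_L\ge8+d_L$. An output's only link is its bottleneck. So $z$ is max-min fair, and each output has max-min rate $\Omega(n)$. ∎

### 4.3 Proof of Theorem 4.3

The key lemma says that, at suitable points, a relaxation must value an agent above all slightly richer agents combined. The required difference in rates is exponentially small in the number of agents set aside for the chain.

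Let $L\ge1$ and $B=n-L-N-1\ge2$. Call a vector $x$ an *$L$-test point* if:

- the first $B$ agents, called *free*, have arbitrary rates in $(0,1]$;
- the next $L$ agents, denoted $u_1,\dots,u_L$, have rates $x_{u_k}=1+\varphi^{k-L}$;
- the last $N+1$ agents have rate $3$.

Since $\varphi-1=1/\varphi$, we have $x_{u_{k+1}}-x_{u_k}=\varphi^{k-1-L}$.

**Lemma 4.5.** *Let $c$ be a supergradient of $F$ at an $L$-test point $x$. Let $j$ be free, and let $S$ be a nonempty set of free agents with $x_l\ge x_j+\varphi^{-L}$ for all $l\in S$. Then $c_j>\sum_{l\in S}c_l$.*

*Proof.* We have $c\ge0$, since $F$ is nondecreasing. Set $c_{u_k}=0$ for $k>L$, and consider the inequalities
$$c_{u_k}\ge c_{u_{k+1}}+c_{u_{k+2}}. \tag{6}$$

**Claim.** *Let $0\le p\le L$, and suppose that (6) holds for all $k>p$. Let $v_0$ and the members of a nonempty set $S'$ be among the first $B+p$ agents. If $x_l\ge x_{v_0}+\varphi^{p-L}/8$ for all $l\in S'$, then $c_{v_0}>\sum_{l\in S'}c_l$.*

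Suppose that the conclusion fails. Build the planted network with $a=1$, $d=\varphi^{p-L}/16$, source $v_0$, partners $S'$, and chain $v_r=u_{p+r}$ for $1\le r\le L-p$.

Condition (P1) holds by assumption. Iterating (6) gives $c_{u_k}\ge c_{u_{k+1}}+c_{u_{k+3}}+\cdots$ for $k>p$, which implies (P2).

For (P3), note that (2) gives $\varphi^{r-2}d\le d_r\le\varphi^rd$ for all $r\ge0$. So the chain member $u_k$ moves by at most $\varphi^{k-L}/16$. The moves of $u_k$ and $u_{k+1}$ add up to at most $\varphi^{k+2-L}/16$, which is less than the gap $\varphi^{k-1-L}$ between them. If the chain is nonempty, we also have $z_{v_0}\le1+\varphi^{p-L}\le z_{v_1}$. Thus Lemma 3.1 applies.

Let $r$ be the largest even index in $\{0,\dots,L-p\}$, and put $D=d_r$. Then $z_{v_r}=x_{v_r}+D$ and $x_{v_r}\le2$. Since $r\ge L-p-1$,
$$\tfrac1{70}<\tfrac{\varphi^{-3}}{16}\le D\le\tfrac1{16}.$$

Among the last $N+1$ agents, let $o$ have the smallest entry of $c$. Call the other $N$ agents relays. Add the following links.

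- Pin the total rate of these $N+1$ agents, with price $c_o$.
- Cap each relay $l$ at $3$, with price $c_l-c_o\ge0$.
- For each relay $l$, pin $X_{v_r}+X_l$, with price zero.
- Cap each agent $l$ that has not been used so far at $x_l$, with price $c_l$.

Now $c$ is supported at $x$, so $x$ maximizes $F$.

Extend $z$ by giving each relay $3-D$, giving $o$ the rate $3+ND$, and leaving the unused agents at their caps. This vector is feasible. A relay's link with $v_r$ is its bottleneck, since $3-D\ge2+D$. The link shared by the last $N+1$ agents is a bottleneck of $o$. So $z$ is max-min fair, and
$$z_o=3+ND>3K=Kx_o .$$

Every link that we used is a row of $A^{(n)}$. Give the other rows capacities so large that they are redundant. For these capacities, $x$ contradicts Definition 2.4. This proves the claim.

We now prove (6) by downward induction on $k$. It is trivial for $k\ge L$. For $k<L$, apply the claim with $p=\min\{k+2,L\}$, $v_0=u_k$, and $S'=\{u_{k+1},\dots,u_p\}$. The gap condition holds because $\varphi^{k-1-L}\ge\varphi^{k+2-L}/8$.

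Finally, apply the claim with $p=0$, $v_0=j$, and $S'=S$. ∎

**Proof of 1.** Take $L=\lceil\log_\varphi2n\rceil$. Then $B\ge2$, because $1\le K\le n/500$. Give free agent $j$ the rate $1/2+j/(2n)$. Lemma 4.5 gives $c_j>\sum_{l=j+1}^Bc_l$ for all $j<B$. The tail sums therefore at least double at each step, and $c_1>2^{B-2}c_B$.

**Proof of 2.** Take $L=n-N-4$, so that $B=3$ and $\delta=\varphi^{-L}\le1/2$. Fix $t\in[1/2,1-\delta]$. For $j=1,2,3$, consider the test point at which agent $j$ has rate $t$ and the other two free agents have rate $t+\delta$. Let $c^{(j)}$ be any supergradient there. Summing the three inequalities of Lemma 4.5 gives
$$\sum_{l=1}^3c^{(l)}_l>\sum_{l=1}^3\ \sum_{j\in\{1,2,3\}\setminus\{l\}}c^{(j)}_l. \tag{7}$$
Hence $c_l^{(l)}>2c_l^{(j)}$ for some $l$ and some $j\ne l$. The two points are at distance $\delta$.

**Proof of 3.** Use the right derivatives as supergradients, and put $G=U_1'+U_2'+U_3'$. Then (7) reads $G(t)>2G(t+\delta)$ for all $t\in[1/2,1-\delta]$. Iterating gives $G(1/2)>2^{\lfloor1/(2\delta)\rfloor}G(1)$. One of the three summands must satisfy the same inequality. In the piecewise linear case, each interval $(t,t+\delta]$ contains a breakpoint of one of them. ∎

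**Tightness.** By Theorem 4.1, the unweighted $\alpha$-fair objective with $\alpha=8\varphi^n$ is a $2$-relaxation for every routing matrix. On $[1/2,3]$, its marginal utility changes by a factor of at most $2$ over any distance up to $(\ln2)/(2\alpha)$. It also has $U'(1/2)/U'(1)=2^\alpha$. This matches parts 2 and 3.

Part 1 is matched by the next objective. For $a=1$, all entries of its supergradients lie in $[1,2^{n-1}]$.

**Proposition 4.6.** *Let $x_{(1)}\le\dots\le x_{(n)}$ denote the sorted entries of $x$. On every instance of spread at most $a$, the max-min fair allocation is the unique maximizer of the concave function $F(x)=\sum_k(1+a)^{n-k}x_{(k)}$.*

*Proof.* Let $g_k=(1+a)^{n-k}$. By the rearrangement inequality, $F(x)=\min_\pi\sum_kg_kx_{\pi(k)}$, so $F$ is concave.

Let $x$ be feasible and $e=x-z$. Number the agents by increasing $z$, breaking ties by increasing $e$. Then $F(x)-F(z)\le\sum_kg_ke_k$. Every agent in the sum of Lemma 2.3 precedes $k$. Since $a\sum_{k>l}g_k=g_l-1$,
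$$F(x)-F(z)\le\sum_{l:\,e_l<0}|e_l|\Big(a\sum_{k>l}g_k-g_l\Big)=-\sum_{l:\,e_l<0}|e_l|.$$
If $e$ has no negative entry, Lemma 2.3 gives $e=0$. ∎

This completes the proof of Theorem 1.1.

### 4.4 Structural Properties of α-Fair and Max-Min Fair Allocations

**What Logarithmic α Guarantees.** A value of $\alpha$ as in (1) does ensure that the bottleneck condition holds approximately. Local relaxations of this kind were studied in [1, 2].

**Proposition 4.7.** *At $x=x(\alpha)$, every agent $j$ uses a tight link on which no rate exceeds $(naR)^{1/\alpha}x_j$.*

*Proof.* Let $H=\{l:x_l>(naR)^{1/\alpha}x_j\}$. The gradient satisfies $c_l<c_j/(na)$ for $l\in H$. Suppose that every link of $j$ with a positive price had a user in $H$. On each such link, $j$ pays at most $a$ times what that user pays. Then $c_j\le a\sum_{l\in H}c_l<c_j$, a contradiction. ∎

**Sensitivity to One Agent.**

**Proposition 4.8.** *In a routing network with $n\ge2$ agents, deleting an agent of max-min rate $d$ changes every other max-min rate by at most $\varphi^{n-1}d$. In some networks, it changes a rate by at least $\varphi^{n-3}d$.*

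*Proof.* Let $x$ and $z$ be the max-min allocations before and after the deletion. Give the deleted agent rate zero in $z$, and let $e=x-z$. Order the other agents with $e_l\neq0$ by $\min\{x_l,z_l\}$. Lemma 2.3 in the smaller network bounds each positive error by the earlier negative errors. In the larger network, with $x$ and $z$ exchanged, it bounds each negative error by $d$ plus the earlier positive errors. Lemma 4.4 gives the upper bound.

For the lower bound, use only steps 1 and 3 of Figure 1, with $a=1$, $L=n-1$, and $x_{v_0}=0$. Let the chain rates increase fast enough for (P3). Without $v_0$, each $E_r$ is a bottleneck of $v_r$ at $x$. With $v_0$, the max-min allocation is (3). By (2), $d_L\ge\varphi^{n-3}d$. ∎

**The Path from α-Fairness to Max-Min Fairness.** We finally show that, below the threshold, a rate can follow any function that has a small circuit.

Write $[\xi]=\min\{1,\max\{0,\xi\}\}$. A *clip circuit* has one input $\theta\in[0,1]$. Each gate computes $[h\pm\sigma_1\pm\sigma_2\pm\sigma_3]$ from at most three earlier values, with repetitions allowed and $h\in\{0,\pm\frac12,\pm1\}$. The last gate computes a function $g:[0,1]\to[0,1]$.

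**Lemma 4.9.** *From a clip circuit with $s$ gates and an integer $N\ge1$ in unary, one can construct in logarithmic space an unweighted routing network with $n=N+\Theta(s)$ agents, an agent $o$, and an integer $\tau=\Theta(s)$ such that, for all $\alpha\ge\alpha_0:=\tau\ln(2n)$,*
$$x_o(\alpha)=\tau+Ng(\theta_\alpha),\qquad z_o=\tau+Ng(0).$$
*Here $\theta_\alpha\in[\frac1{3\alpha},\frac1\alpha]$ is continuous in $\alpha$. For these $\alpha$, every other agent's rate is within a factor $2$ of its max-min rate.*

*Proof.* **Elementary gates.** An elementary gate computes
$$\sigma_v=\min\Big\{1,\ h_v-\sum_{u\in I_v}\sigma_u\Big\}, \tag{8}$$
where $0\le h_v\le5$ and $I_v$ is a set of at most three earlier nodes.

The negation $1-\sigma$ of a value in $[0,1]$ is elementary, and two negations make a copy. Using fresh copies and negations, write a clip gate as $[h'+\sum\sigma']$, with distinct nodes $\sigma'$ and $-4\le h'\le1$. The two elementary gates $p=\min\{1,1-h'-\sum\sigma'\}$ and $\min\{1,1-p\}$ compute this value. So $g(\theta)$ is computed from $\sigma_0=1-\theta$ by elementary gates $1,\dots,q$, with $q=\Theta(s)$. Append $N$ relay gates, each computing $1-\sigma_q$.

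**The network.** Agent $0$ shares a link of capacity $2$ with each of two partners. The partners use no other links. There is also one agent for each gate, and there is the agent $o$.

Assign level $t_0=0$ to agent $0$ and level $t_v=10(q+v)$ to gates $v=1,\dots,q$. All relays have level $10(2q+1)$, and $o$ has level $\tau=10(2q+2)$. Write each of these agents' rates as $x_v=t_v+\sigma_v$.

Gate $v$ *owns* two links, which express
$$\sigma_v\le1\qquad\text{and}\qquad\sigma_v+\sum_{u\in I_v}\sigma_u\le h_v.$$
Agent $o$ owns one link, which expresses $\sigma_o+\sum_{\text{relays }u}\sigma_u\le N$. In terms of rates, these are 0-1 constraints with positive capacities. The users of a link other than its owner are its *inputs*.

**The α-fair allocation.** The partners pay positive prices, so their links are tight. Agent $0$ pays $2(2-x_0)^{-\alpha}$ on these two links. Hence $x_0^{-\alpha}\ge2(2-x_0)^{-\alpha}$, which gives $\sigma_0=x_0<1$.

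Thus every input has $\sigma_u\le1$. On a tight link owned by $v$, we get $x_v\ge t_v-3$, while each input has $x_u\le t_u+1\le t_v-9$. For $\alpha\ge\alpha_0$, it follows that
$$x_v^{-\alpha}\le(1+6/\tau)^{-\alpha}x_u^{-\alpha}\le\frac{x_u^{-\alpha}}{2n}.$$
The links owned by $v$ have total price at most $x_v^{-\alpha}$. So each agent $u$ pays at most $x_u^{-\alpha}/2$ on the links of which it is an input.

Every gate, and the agent $o$, therefore pays a positive price on a link that it owns. That link is tight. Hence (8) holds at every gate, and $x_o=\tau+Ng(\theta_\alpha)$ with $\theta_\alpha=1-x_0$.

Agent $0$ makes at least half of its payment on the partners' links, so
$$2\le\Big(\frac{1+\theta_\alpha}{1-\theta_\alpha}\Big)^\alpha\le4 .$$
This gives $\frac1{3\alpha}\le\tanh\frac{\ln2}{2\alpha}\le\theta_\alpha\le\tanh\frac{\ln2}\alpha\le\frac1\alpha$. The maximizer is unique and the objective is continuous in $\alpha$, so $\theta_\alpha$ is continuous.

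**The max-min allocation.** Give agent $0$ and its partners rate $1$. Evaluate (8) with $\theta=0$, and give $o$ the rate $\tau+Ng(0)$. This vector is feasible, and the two links of capacity $2$ are bottlenecks of their users. Every other agent owns a tight link, on which its rate is the largest. So the vector is max-min fair.

Finally, a gate's rate lies in $[t_v-3,t_v+1]$ in both allocations, with $t_v\ge20$. Together with $\theta_\alpha\le1/2$, this proves the last assertion. ∎

**Corollary 4.10.** *Fix $\gamma\in(0,1)$. The following hold for unweighted routing networks.*

1. *For arbitrarily large $n$, there is a network in which some rate $x_o(\alpha)$ alternates $2^{\Omega(n)}$ times between $z_o$ and $z_o/2$ as $\alpha$ increases.*
2. *Computing a number in $[z_o/n^{1-\gamma},\,z_o]$ for a given agent $o$ is P-hard under logarithmic-space reductions.*
3. *It is NP-hard to distinguish between the following two cases:*
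   - *$x(\alpha)$ is within a factor $2$ of $z$ in every coordinate, for all $\alpha\ge n$;*
   - *for some $\alpha\ge2^{n^{\Omega(1)}}$ with $\alpha\ge n$, some agent has $x_o(\alpha)<z_o/n^{1-\gamma}$.*

*Proof.* **Proof of 1.** The tent map $T(\sigma)=[\,[2\sigma]-[2\sigma-1]\,]$ uses three gates. Let $g=1-T^k$, where $T^k$ is the $k$-fold iterate. Then $g(r2^{-k})$ equals $1$ for even $r$ and $0$ for odd $r$. Take $N=\tau$, so that $n=\Theta(k)$ and $z_o=2\tau$. As $\alpha$ grows from $\alpha_0$, the value $\theta_\alpha$ passes through every point of $(0,\frac1{3\alpha_0}]$. This gives $\Omega(2^k/\alpha_0)$ alternations.

In the other two parts, take $N=\tau^{\lceil3/\gamma\rceil}$. For all sufficiently large circuits, $(\tau+N)/\tau>n^{1-\gamma}$ and $n\ge\alpha_0$.

**Proof of 2.** Evaluating a NOR circuit is P-complete [9, 11]. The constants $0$ and $1$, and the gate $[1-\sigma_1-\sigma_2]$, are clip gates. The rate $z_o$ is then $\tau$ or $\tau+N$ according to the circuit's value, and the estimate distinguishes these two rates.

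**Proof of 3.** We reduce from 3-SAT. Take a formula with $\ell$ variables and $O(\ell^3)$ clauses. We may assume that $\ell$ is large and that the all-zero assignment does not satisfy the formula. Put $k=2\ell$.

Starting from $[\frac12-\theta]$, apply $\sigma\mapsto[2\sigma]$ a total of $k$ times, and negate the result. Call this value $\beta$. If $\theta<1$ is a multiple of $2^{-k}$, then $\beta$ is its first binary digit, and $[2\theta-\beta]$ holds the remaining digits. Repeating this step extracts $k$ digits with $O(k^2)$ gates. Use the last $\ell$ of them as the values of the variables, and use their negations for the negative literals.

Replace each literal value $\lambda$ by $[2\lambda-1]$. Compute each clause as the clipped sum of these values. Combine the clauses by the gate $[\sigma_1+\sigma_2-1]$, and let $g$ be one minus the result.

Suppose that $g(\theta)<1$ for some $\theta\in[0,1]$. Then every clause has a literal of value above $1/2$, and rounding yields a satisfying assignment. An unsatisfiable formula therefore gives $g\equiv1$, and Lemma 4.9 gives the first case.

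If the formula is satisfiable, let the digits of $\theta$ be $\ell$ zeros followed by a satisfying assignment. Then $0<\theta<2^{-\ell}\le\frac1{3\alpha_0}$, $g(\theta)=0$, and $g(0)=1$. By continuity, $\theta=\theta_\alpha$ for some $\alpha$, and this $\alpha$ is at least $2^\ell/3$. At this $\alpha$ we have $x_o(\alpha)=\tau$, whereas $z_o=\tau+N$. Since $n$ is polynomial in $\ell$, the second case holds. ∎

## 5 Conclusion

We found the worst-case threshold at which $\alpha$-fairness approximates max-min fairness in every coordinate. On routing networks it is $\Theta(\varphi^n\ln(2R)/\varepsilon)$. The same exponential appears for every capacity-independent concave nondecreasing objective that guarantees each agent an $\omega(1/n)$ fraction of its max-min rate. Methods that use the capacities are subject to Corollary 4.10: unless $\mathrm{NC}=\mathrm P$, none of them estimates max-min rates within $n^{1-\gamma}$ in deterministic poly-logarithmic parallel time with polynomial work.

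These are worst-case statements, and the networks that attain the base $\varphi$ have long routes and carefully chosen capacities. It remains open to determine the exact base for bounded route length, and to characterize the routing matrices whose threshold is polynomial for all capacities.
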